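# SUPERLOGARITHMIC IMPROVEMENT SEQUENCES FOR THE SIMPLIFIED PRIMAL INTEGER PROGRAMMING ALGORITHM IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

We ask how many successively better solutions the simplified primal algorithm can produce when it keeps one reference equation and the variables are bounded by $U$. For every $k\ge1$ and all large $U$ we construct a problem with $O(k^2)$ variables and constraints, and integer data bounded by $U$, on which every terminating run with the all-ones reference equation produces $\Omega(\log U(\log\log U)^k)$ solutions. The construction also gives one-parameter integer programs, with fixed numbers of variables and constraints, whose number of breakpoints is superlinear in their encoding length. An upper bound of the same form shows that, for fixed numbers of variables and constraints, only the exponent of $\log\log U$ remains in question.

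ONE ATTRACTION of a primal method is that it supplies a sequence of feasible solutions, each better than the last. GLOVER[8] gives this as a reason for wanting the simplified primal algorithm, which he and YOUNG[13] made finite. We take up the questions that his remark suggests: which solutions does the algorithm supply, and how many can there be?

The first question has a short answer. The reference equation acts as a second objective, and the algorithm follows the parametric rule of GASS AND SAATY[7] on the convex hull of the integer solutions. Its solutions therefore lie along a *shadow*, by which we mean a projection of that hull onto a plane.

The second question is harder. Shadows can have exponentially many vertices when the number $n$ of variables grows (CARSTENSEN[4]). Suppose instead that $n$ and the number of constraints are fixed. The whole hull then has $O(\log^{n-1}U)$ vertices (*see* reference 5, and the survey in reference 14). This order is attained,[3] but the vertices need not survive projection. For shadows, the best lower bound we know of has order $\log U$, and comes from planar examples such as RUBIN's.[12] It is natural to expect this order for any path steered by a single parameter.

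Our main result, Theorem 3, shows that this expectation fails by any prescribed power of $\log\log U$, once the fixed dimension is large enough. The proof uses a few linear inequalities to multiply an integer variable exactly by a constant that the parameter selects. Each such constant inserts a sheared copy of a smaller shadow, and the digits of one real number provide suitable constants on all scales at once. Inserting deformed copies is familiar from linear programming,[2] and NGUYEN AND PAK[11] have used continued fractions to make short integer systems carry out computations. For comparison we also prove an upper bound (Theorem 4), which shows that no higher power of $\log U$ is possible in fixed dimension.

## DESCRIPTION OF THE PROBLEM

WE USE the notation of reference 8. The problem is to maximize $x_0$ over the integer vectors

$$X=A_0-\sum_{j=1}^n t_jA_j,\qquad x_i\ge0\quad(i\ge1).\tag{1}$$

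Besides the objective there are $m$ constraint rows, $n$ rows recording the original variables, and a reference row $r$ that excludes no feasible solution. The initial matrix is integer and primal feasible. We assume that the original variables are at most $U$ in every feasible solution, and that the reference equation is never replaced. Logarithms are to base 2, and $[u]$ is the greatest integer $\le u$.

Write $A_j^*=A_j/a_{rj}$. An iteration selects the column $s$ with $a_{rs}>0$ for which $A_s^*$ is lexicographically least. It then selects a source row $i\ge1$ with $a_{is}>0$ for which $[a_{i0}/a_{is}]$ takes its least value $\theta$, and sets

$$\bar A_s=-A_s,\qquad \bar A_j=A_j-[a_{ij}/a_{is}]A_s\quad(j\ne s).$$

Thus $\bar A_0=A_0-\theta A_s$. The iteration is a *transition cycle* if $\theta\ge1$. These are the only iterations we count.

We need the following facts from reference 8. In every tableau, the feasible solutions have nonnegative integer $t_j$. If the reference equation initially satisfies Glover's conditions (J1) and (J2), as it does when all its $a_{rj}$ are positive, then at every iteration $a_{0s}<0$ and

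$$A_j-a_{rj}A_s^*\ \text{ is lexicographically positive for all } j\ge1,\ j\ne s.\tag{2}$$

We always assume such a reference equation.† A run that terminates does so at an optimal solution, and suitable rules for the source row force termination.

† We read (J2) as $a_{rj}<0\Rightarrow A_j^*$ is lexicographically less than $A_s^*$, which is the direction required by (H1) of reference 8. Inequality (2) is (H1).

## THE SOLUTIONS VISITED BY THE ALGORITHM

INEQUALITY (2) was introduced to prove convergence, but it also identifies the solutions that the algorithm finds.

**THEOREM 1.** *Let $Z^0,\dots,Z^N$ be the successive distinct values of $A_0$ in a terminating run.*

*(a) Among the feasible $X$ with $x_r<z_r^l$, the solution $Z^{l+1}$ lexicographically minimizes $(X-Z^l)/(x_r-z^l_r)$, and subject to this minimizes $x_r$. Hence the sequence does not depend on the source rows.*

*(b) If $X$ is the only feasible solution maximizing $x_0+\lambda x_r$ for some $\lambda>0$, and $x_r\le z_r^0$, then $X$ is one of the $Z^l$.*

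*(c) If $N\ge1$, the $Z^l$ project onto distinct vertices of one shadow.*

*Proof.* In the tableau from which the algorithm leaves $Z^l$, every feasible $X$ satisfies

$$(X-Z^l)-(x_r-z_r^l)A_s^*=-\sum_{j\ne s}t_j(A_j-a_{rj}A_s^*).\tag{3}$$

By (2), this vector is lexicographically nonpositive. It vanishes exactly when $X=Z^l-tA_s$ with $0\le t\le\theta$. This gives the description of $Z^{l+1}$. Every transition increases $x_0$, so the sequence ends at its first optimal member, and (a) follows.

Suppose the $X$ of (b) is not visited. Since $Z^N$ is optimal, $z_r^N<x_r$. Hence $z_r^{l+1}\le x_r\le z_r^l$ for some $l$. By the first component of (3), the point $(x_r,x_0)$ lies on or below the segment joining the images of $Z^l$ and $Z^{l+1}$. One of these two solutions therefore has at least as large a value of $x_0+\lambda x_r$, a contradiction.

For (c), put $g(X)=\sum\epsilon^ix_i$. For small $\epsilon>0$, $g$ is positive on all the vectors (2) of the $N$ transition tableaux. By (3), the map $X\mapsto(x_r,g(X))$ then takes $Z^l$ and $Z^{l+1}$ to the ends of an edge of the shadow. The vertices are distinct because $x_r$ decreases. ∎

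## MULTIPLICATION BY LINEAR INEQUALITIES

LET $\omega=(3+\sqrt5)/2$. For $u\in\mathbb Z[\omega]$, write $u'$ for the conjugate and $\operatorname{Tr}u=u+u'$. We have $\omega'=\omega^{-1}$, and $|uu'|\ge1$ when $u\ne0$. A variable in $\mathbb Z[\omega]$ stands for two integer variables, in which $u$ and $u'$ are real linear forms and $\operatorname{Tr}u$ is an integer form. Real coefficients will be removed in the proof of Theorem 3.

Let $d_i\in\{0,1\}$ be the parity of the exponent of 2 in $i$, and define

$$\beta=\sum_{i\ge1}d_i\omega^{-i},\qquad p_\tau=\sum_{i=1}^{\tau}d_i\omega^{\tau-i}.$$

Then $0\le p_\tau'\le2$. Since $1/(\omega-1)=1-\omega^{-1}$, we also have the following comparison.

(D) If two series in powers of $\omega^{-1}$ with digits 0 and 1 first differ in place $i$, the one with digit 1 there is larger, by an amount between $\omega^{-i-1}$ and $\omega^{-i+1}$.

Our first lemma says that $\beta$ cannot be approximated too well. Its proof, by periodic approximants, is a standard one for numbers with automatic digits (*see*, e.g., reference 1).

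**LEMMA 1.** *Let $u,p\in\mathbb Z[\omega]$ be not both zero, with $|u|,|u'|,|p'|\le H$, where $H\ge1$. Then $|u\beta-p|\ge2^{-18}H^{-9}$.*

*Proof.* If $u=0$, then $|p|\ge1/H$. Otherwise let $l$ be the least power of 2 with $\omega^l\ge16H^2$, so that $\omega^l<(16H^2)^2$. The number $\gamma=p_l/(\omega^l-1)$ has the digits $d_1,\dots,d_l$ repeated periodically. These first differ from the digits of $\beta$ in place $2l$, so

$$\omega^{-2l-1}\le|\beta-\gamma|\le\omega^{-2l+1}.$$

Put $\Delta=up_l-p(\omega^l-1)$, and note that $|\Delta'|\le3H$.

If $\Delta=0$, then $|u\beta-p|=|u||\beta-\gamma|\ge H^{-1}\omega^{-2l-1}\ge2^{-18}H^{-9}$.

If $\Delta\ne0$, then $|u\gamma-p|\ge\omega^{-l}/(3H)$, while $|u||\beta-\gamma|\le H\omega^{1-2l}\le\omega^{-l}/(6H)$. Hence $|u\beta-p|\ge\omega^{-l}/(6H)$, which is more than required. ∎

On the other hand, the digits of $\beta$ nearly repeat after many shifts. Call $\tau$ *admissible of depth* $\rho$ if $\rho$ is a power of 4 and $\tau=\rho(4j+1)$ for an integer $j\ge0$. The depth is determined by $\tau$. If $\rho\le T$, at least $T/(5\rho)$ admissible numbers of depth $\rho$ are at most $T$.

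For such a $\tau$ we have $d_{\tau+i}=d_i$ for $1\le i<\rho$, while $d_{\tau+\rho}=1$ and $d_\rho=0$. Define

$$\delta(y,q,p)=q\beta-p-y\beta,\qquad \delta_\tau=\delta(1,\omega^\tau,p_\tau).$$

The number $\omega^\tau\beta-p_\tau$ has digits $d_{\tau+1},d_{\tau+2},\dots$, so (D) gives

$$\omega^{-\rho-1}\le\delta_\tau\le\omega^{-\rho+1}.\tag{4}$$

Together, (4) and Lemma 1 allow us to isolate the multiples of $(1,\omega^\tau,p_\tau)$ by inequalities whose left sides do not depend on $\tau$.

**LEMMA 2.** *For each $C\ge1$ there is a $\rho_0$ with the following property. Let $\tau$ be admissible of depth at least $\rho_0$, and suppose that*

$$J\delta_\tau^{1/11},\qquad J_1/(J\omega^\tau),\qquad J_2/(J\omega^{-\tau}),\qquad J_3/(J\delta_\tau)$$

*all lie in $[1,C]$. Then the solutions $y\in\mathbb Z$, $q,p\in\mathbb Z[\omega]$ of*

$$|y|\le J,\quad|q|\le J_1,\quad|q'|\le J_2,\quad|p'|\le2J,\quad|\delta(y,q,p)|\le J_3\tag{5}$$

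*are exactly the triples $y(1,\omega^\tau,p_\tau)$ with $|y|\le J$.*

*Proof.* These triples clearly satisfy (5). Given any solution, write

$$(y,q,p)-y(1,\omega^\tau,p_\tau)=(0,\omega^\tau u,\hat p).$$

Then $|u|,|u'|\le(C+1)J$, $\ |\hat p'|\le4J$, and $|\omega^\tau u\beta-\hat p|\le(C+1)J\delta_\tau$.

Put $\tilde p=\hat p-up_\tau$. Since $\omega^\tau\beta=p_\tau+\beta+\delta_\tau$, we obtain

$$|u\beta-\tilde p|\le2(C+1)J\delta_\tau,\qquad|\tilde p'|\le(2C+6)J.$$

Unless $u=\tilde p=0$, Lemma 1 with $H=(2C+6)J$ bounds $J^{10}\delta_\tau$ below by a positive constant depending only on $C$. But $J^{10}\delta_\tau\le C^{10}\delta_\tau^{1/11}$, which tends to zero with the depth by (4). Hence $u=\hat p=0$ when the depth is large. ∎

It remains to make the program compute the right sides of (5). For this we allow several objectives, which will later be merged. An *ordered program* consists of linear inequalities in integer variables and a list of objectives to be minimized lexicographically. Each objective is either a real linear form or a *parametric* objective $\lambda f+g$, where $f$ is an integer form and $g$ a real form.

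**LEMMA 3.** *Given rational $\theta_1,\dots,\theta_l$, there are a constant $C$, a linear form $b$, and an ordered program without parametric objectives, in whose inequalities quantities $a_1,\dots,a_l$ appear linearly, with the following property. Whenever all $a_i>0$, optimal solutions exist, $b$ has the same value at all of them, and*

$$\prod a_i^{\theta_i}\le b\le C\prod a_i^{\theta_i}.$$

*The optimal variables are bounded in absolute value by a fixed power of $2\max_i(a_i,1/a_i)$.*

*Proof.* First consider $(a_1\cdots a_l)^{-1/e}$, where $e$ is a positive integer. Take a totally real number field of degree $l+e$, with embeddings $\sigma_i$. Let $u$ range over its ring of integers, subject to

$$\sigma_i(u)\ge0\ \ (\text{all }i),\qquad\textstyle\sum_i\sigma_i(u)\ge1,\qquad\sigma_i(u)\le a_i\ \ (i\le l),$$

and minimize $b=\sum_{i>l}\sigma_i(u)$. A feasible $u$ has norm at least 1, so $a_1\cdots a_lb^e\ge1$.

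By Dirichlet's unit theorem, the vectors $(\log\sigma_i(u))_i$ of the squares of units form a full lattice in the hyperplane of coordinate sum zero. Every point of that hyperplane is thus within a constant distance of the lattice. Hence some feasible unit has $b\le C(a_1\cdots a_l)^{-1/e}$. Only finitely many feasible $u$ do better, so the minimum exists. All conjugates of an optimal $u$ are at most $\max(a_1,\dots,a_l,b)$, which bounds its coordinates.

For a general monomial, use the case $l=e=1$ to approximate the reciprocals that are needed. Then use the case just treated, with repeated inputs and with its objective placed last, and multiply the output by a constant. ∎

## PROBLEMS WITH MANY TRANSITION CYCLES

WE FIRST let the parameter select $\tau$. Put $L_\tau=\operatorname{Tr}\omega^\tau$, so that $L_{\tau-1}=\omega^{-1}L_\tau+\sqrt5\,\omega^{-\tau}$. The *selector* is the program

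$$\text{minimize }\ \lambda\operatorname{Tr}u+(\sqrt5\,u'-\omega^{-1}\operatorname{Tr}u)\quad\text{subject to }\ u\ge0,\ u'\ge0,\ \operatorname{Tr}u\ge1,$$

in one variable $u\in\mathbb Z[\omega]$.

**LEMMA 4.** *Let $\tau\ge1$, $D\ge\omega^\tau$ and $0\le\mu<1$. If*

$$\lambda=(L_{\tau-1}+\mu/D)/L_\tau,\tag{6}$$

*then $0<\lambda<1$, and the only optimal solution of the selector is $u=\omega^\tau$.*

*Proof.* The first assertion follows from $L_{\tau-1}+1\le L_\tau$. The objective is $\sqrt5\,(\nu u+(1+\nu)u')$, where

$$\nu=\frac{1+\kappa}{\omega^{2\tau}+1},\qquad\kappa=\frac{\mu\omega^\tau}{\sqrt5D}\in[0,\tfrac12].$$

Any two consecutive powers of $\omega$ form a basis of $\mathbb Z[\omega]$, and the cones of these bases cover the quadrant $u,u'>0$. Every feasible $u$ is therefore a nonempty sum of powers of $\omega$, and only a single power can be optimal. Passing from $\omega^i$ to $\omega^{i+1}$ changes the objective by an amount with the sign of $\omega^{2i+1}-(1+1/\nu)$. Since $\omega^{2\tau-1}<1+1/\nu<\omega^{2\tau+1}$, the minimum is at $i=\tau$. ∎

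The next theorem places a copy of a given program near each admissible $\tau$. An admissible $\tau$ of depth $\rho$ has room for a copy whose numbers have about $\rho$ digits. About $T/\rho$ such $\tau$ lie below $T$, so each of the roughly $\log T$ depths makes a full contribution.

**THEOREM 2.** *For each $k\ge0$ there are positive constants $c_k,C_k,H_k$ with the following property. For every integer $D\ge2$ there is an ordered program $\Pi_k$, with $O((k+1)^2)$ variables and inequalities and with $k+1$ parametric objectives, such that whenever $H_k\le H\le D$ there is a set $\Lambda$ of at least*

$$c_k\log H(\log\log H)^k$$

*rational numbers in $(0,1)$, with denominators at most $D^{2k+1}$, for which:*

*(i) the sets of optimal solutions belonging to the members of $\Lambda$ are pairwise disjoint;*

*(ii) each of these sets contains a solution whose variables are at most $H^{C_k}$ in absolute value, and at which $|f|\le H$ for every parametric objective $\lambda f+g$.*

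*Proof.* For $k=0$, take the selector and the values (6) with $\mu=0$ and $L_\tau\le H$.

Given $\Pi_k$, assemble $\Pi_{k+1}$ from the following parts, listing their objectives in this order.

1. The selector, with variable $u$.
2. A variable $v\in\mathbb Z[\omega]$ with $|v'|\le2$ and $|\delta(1,u,v)|\le1/9$. Write $\delta$ for $\delta(1,u,v)$.
3. Four programs from Lemma 3, which compute in turn $J$ for the monomial $\delta^{-1/11}$, and $J_1,J_2,J_3$ for the monomials $Ju$, $Ju'$, $J\delta$.
4. A copy of $\Pi_k$. For each of its parametric objectives $\lambda f+g$, introduce separate variables $q,p\in\mathbb Z[\omega]$, impose (5) with $y=f$, and replace the objective by
$$\lambda\operatorname{Tr}q+\bigl(g/D-\operatorname{Tr}(q/\omega)\bigr).\tag{7}$$

This adds $O(k+1)$ variables and inequalities, and one parametric objective.

Let $T$ be the largest integer with $2\omega^{2T}\le H$. Let $\tau\le T$ be admissible of depth $\rho\ge\rho_0$, where $\rho_0$ is a large constant depending on $k$. Suppose that $u=\omega^\tau$.

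By (4), $v=p_\tau$ satisfies part 2. It is the only solution, since the difference of two solutions has norm at most $(2/9)\cdot4<1$ in absolute value. The optimal values of $J,J_1,J_2,J_3$ in part 3 then depend only on $\tau$, and they satisfy the hypothesis of Lemma 2. By (4), for $\rho_0$ large,

$$H_k\le J\le\omega^\tau\le D,\qquad\log J\ge\rho/11.$$

Let $\Lambda_\tau$ be the set that the induction hypothesis provides for $\Pi_k$ with $J$ in place of $H$. Take $\mu\in\Lambda_\tau$, and define $\lambda$ by (6).

With parts 1–3 fixed as above, Lemma 2 shows that the added inequalities of part 4 say precisely that $|f|\le J$, $q=f\omega^\tau$ and $p=fp_\tau$. The objective (7) therefore equals

$$(\lambda L_\tau-L_{\tau-1})f+g/D=(\mu f+g)/D.$$

Thus part 4 is $\Pi_k$ at parameter $\mu$, restricted to $|f|\le J$ for each parametric objective. By (ii), this restriction retains an optimal solution of $\Pi_k$.

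In particular, these choices in parts 1–3 extend to a feasible solution of $\Pi_{k+1}$. By Lemmas 4 and 3 they minimize the objectives of parts 1 and 3 in turn. Hence $\Pi_{k+1}$ has optimal solutions at $\lambda$. Each of them has $u=\omega^\tau$, and has in part 4 an optimal solution of $\Pi_k$ at $\mu$.

Let $\Lambda$ consist of the values $\lambda$ obtained from all these pairs $(\tau,\mu)$. Different $\tau$ give different $u$. For the same $\tau$, different $\mu$ give disjoint optimal sets by induction. This proves (i).

For (ii), use the solution supplied by induction in part 4. The forms multiplying $\lambda$ have absolute values $L_\tau$ and $L_\tau|f|$, which are at most $2\omega^{2\tau}\le H$. All variables are bounded by a fixed power of $H$, by (4), Lemma 3 and induction. The denominator of $\lambda$ is at most $L_\tau D\cdot D^{2k+1}\le D^{2k+3}$.

Finally, sum over the powers $\rho$ of 4 between $\sqrt T$ and $T$. For large $H$, and positive constants $c',c''$,

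$$|\Lambda|\ge\sum_\rho\frac{T}{5\rho}\,c'\rho(\log\rho)^k\ge c''T(\log T)^{k+1}.$$

Since $T$ has order $\log H$, the induction is complete. ∎

We can now return to ordinary integer programs and to the algorithm.

**THEOREM 3.** *For every $k\ge1$ there is a $c>0$ such that the following hold for all sufficiently large $U$, with $M=c\log U(\log\log U)^k$.*

*(a) There are a polytope in $[0,U]^n$, with $n=O(k^2)$ and with $O(k^2)$ inequalities, and two forms $f,g$, all data being integers of absolute value at most $U$, such that at least $M$ integer points of the polytope are each the only integer minimizer of $\lambda f+g$ for some $\lambda\in(0,1)$.*

*(b) There is a problem (1) with $O(k^2)$ variables and constraints, whose data and feasible original variables are bounded by $U$, on which every terminating run with the reference equation $x_r=a_{r0}-\sum t_j$ makes at least $M$ transition cycles.*

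*Proof.* Apply Theorem 2 with $H=D$, and confine the variables to a box of side $D^{O(1)}$ containing the solutions in (ii). Here and below the exponents may depend on $k$. Translate the box into the nonnegative orthant, and let $S$ be the resulting finite feasible set. The optimal sets remain nonempty and disjoint.

Add the objectives together with weights $1,\epsilon,\epsilon^2,\dots$. For small $\epsilon$, the resulting objective $\lambda f+g$ has the same minimizers on $S$ as the ordered list, for every $\lambda\in\Lambda$. After a small perturbation of $g$, each $\lambda\in\Lambda$ has a single minimizer $z^\lambda$, and these are distinct.

To obtain small integer data, regard the coefficients as unknowns. For each inequality $az\le b$, require $az-b\le0$ at the integer points of the box that satisfy it, and $az-b\ge1$ at the others. For the objective, require

$$(\lambda f+g)(z-z^\lambda)\ge1\qquad(\lambda\in\Lambda,\ z\in S,\ z\ne z^\lambda).$$

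Each of these systems is feasible, by scaling the real data. Each has a fixed number of unknowns, and integer coefficients of size $D^{O(1)}$ once the denominator of $\lambda$ is cleared from each row. By Cramer's rule, each has a rational solution with numerators and common denominator of size $D^{O(1)}$. Multiplying by the denominator gives an integer solution. We keep the inequalities of the box as they are.

For (b), write $t_1,\dots,t_n$ for $z$, and introduce nonnegative integer variables $t_{n+1}\le1$ and $t_{n+2}$. Replace each inequality $az\le b$, including those of the box, by $az\le bt_{n+1}$. Impose also

$$\sum_{j=1}^{n+2}t_j=f(z)+Kt_{n+1},$$

and maximize $x_0=K't_{n+1}-g(z)$.

For a sufficiently large $K=D^{O(1)}$, the feasible solutions are the origin and one point with $t_{n+1}=1$ for each $z\in S$, and we may take $a_{r0}=2K$. Then

$$x_0+\lambda x_r=\lambda a_{r0}+(K'-\lambda K)t_{n+1}-(\lambda f+g)(z).$$

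For a sufficiently large $K'=D^{O(1)}$, the point corresponding to $z^\lambda$ is the only maximizer of this expression. By Theorem 1(b), a run from the origin visits all $|\Lambda|$ of these points.

Taking $D$ to be the integer part of a small fixed power of $U$ proves both parts. ∎

The programs in (a) have encoding length $\varphi=O(\log U)$. Their optimal value, as a function of $\lambda$, thus has $\Omega(\varphi\log^k\varphi)$ breakpoints.

## AN UPPER BOUND

TO PLACE Theorem 3, we show that every shadow obeys a bound of the same form. The argument branches on thin directions, as in Lenstra's algorithm and its extension to varying right sides.[6] We use the flatness theorem (*see* reference 9): if a compact convex set in $\mathbb R^j$ contains no integer point, some nonzero integer form varies on it by at most a constant depending only on $j$.

Let $L$ be a rational subspace of $\mathbb R^n$. A set is *$\rho$-small modulo $L$* if there are $n-\dim L$ independent integer forms, vanishing on $L$, each of which varies by at most $2^\rho$ on the set. For $L=\{0\}$ we say simply *$\rho$-small*. A $\rho$-small set has at most $(2^\rho+1)^n$ integer points and lies in a $\rho$-small parallelepiped.

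Two nonnegative numbers are *$\rho$-close* if each is at most $2^\rho$ times the other. Given a list $F$ of affine functions of $\lambda$, a set of values of $\lambda$ is *$\rho$-narrow* if each $\phi\in F$ takes nonnegative, pairwise $\rho$-close values on it. Each $[\sigma^{-1}\log\phi(\lambda)]$ is monotone in $\lambda$, and classifying by these integers gives the following.

(N) If $F$ has bounded length and $1\le\sigma\le h$, an $O(h)$-narrow set splits into $O(h/\sigma)$ sets that are $\sigma$-narrow.

**LEMMA 5.** *Let $\ell$ be a real linear form on $\mathbb R^d$, with $d$ fixed, and let $\rho\ge1$. The numbers $|\ell(v)|$, for integer $v$ with entries at most $2^\rho$ in absolute value, fall into at most $d+1$ groups, within each of which any two are $O(\rho)$-close.*

*Proof.* List the vectors by increasing $|\ell|$, with 0 first in a group of its own. Begin a new group at each vector outside the span of its predecessors. If $v$ is in the group begun by $v_i$, it is a combination of the initial vectors $v_1,\dots,v_i$, with coefficients at most $d!\,2^{d\rho}$ by Cramer's rule. Hence $|\ell(v_i)|\le|\ell(v)|\le d\cdot d!\,2^{d\rho}|\ell(v_i)|$. ∎

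Put $e_0=0$ and $e_j=2^{j-1}-1$ for $j\ge1$. Then $e_j=j-1+e_0+\dots+e_{j-1}$.

**LEMMA 6.** *Fix $n$ and $c$, and let $1\le\sigma\le h$. Let $L$ be a rational subspace of dimension $j$, and $P$ an $h$-small polytope defined by at most $c$ real inequalities. Let $w(\lambda)=w_0+\lambda w_1$ be a linear form, and let $F$ have at most $c$ members, including the function $\lambda$. Suppose a finite family of pairs $\xi=(z,\lambda)$ satisfies:*

*(P1) $z$ is the only maximizer of $w(\lambda)$ among the integer points of $P\cap(z+L)$;*

*(P2) the $\lambda$'s form an $h$-narrow set;*

*(P3) for every $\rho\ge\sigma$, each subfamily whose $\lambda$'s are $\rho$-narrow splits into at most $c$ parts whose $z$'s are $c\rho$-small modulo $L$.*

*Then the family splits into $O\bigl((h/\sigma)\log^{e_j}(2h/\sigma)\bigr)$ parts, in each of which the $z$'s are $O(\sigma)$-small and the $\lambda$'s are $\sigma$-narrow.*

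*Proof.* We use induction on $j$, for all $c$ at once. The case $j=0$ follows from (N) and (P3). Let $j\ge1$. We may split the family into boundedly many parts at any time. By (N), we may also multiply $c$, $h$ and $\sigma$ by constants.

*1. Fixing a basis.* Write $P=\{z:a_iz\le b_i\}$. For each pair, choose a primal and dual feasible basis $I$ for the linear program of maximizing $w(\lambda)$ over $P\cap(z+L)$. After splitting, all pairs have the same $I$. The basic solution $p(z)$ is an affine function of $z$, constant on cosets of $L$. On $L$ we have $w(\lambda)=\sum_{i\in I}\gamma_i(\lambda)a_i$, where the $\gamma_i$ are affine, and nonnegative at the $\lambda$'s of the family.

*2. Adjoining the multipliers to $F$.* Fix one value $\lambda^0$ from the family. For each pair, let $\Gamma$ be the bounded interval of all $\mu$ satisfying

$$2^a\phi(\lambda^0)\le\phi(\mu)\le2^{a+1}\phi(\lambda^0),\qquad\gamma_i(\mu)\ge0,\qquad w(\mu)(z-\tilde z)\ge0,$$

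for all $\phi\in F$, all $i\in I$, and all integer $\tilde z\in P\cap(z+L)$. The integer $a=O(h)$ is chosen for each $\phi$ so that $\lambda\in\Gamma$.

Expand $w(\mu)$ in the $n$ forms that witness the smallness of $P$. Each inequality can then be written $\sum v_l\psi_l(\mu)\ge0$. Here the boundedly many affine functions $\psi_l$ do not depend on the pair, and the $v_l$ are integers of size $2^{O(h)}$. The value of $\gamma_i$ at an endpoint of $\Gamma$ is therefore a ratio of two fixed linear forms in such a vector $v$. By Lemma 5, these values fall into boundedly many groups of $O(h)$-close numbers.

Replace $\lambda$ by the midpoint of $\Gamma$. Strict inequalities remain strict, so (P1) is preserved. Each $\phi\in F$ changes by a factor of at most 2, so neither (P3) nor the conclusion is affected, apart from constants. Each $\gamma_i(\lambda)$ is now within a factor 2 of its larger endpoint value. After splitting, we may adjoin the $\gamma_i$ to $F$ and retain (P2).

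*3. Comparing caps.* Put $\bar b_i(z)=b_i-a_ip(z)\ge0$ and $G(\xi)=w(\lambda)(p(z)-z)\ge0$. Let $K(\xi)$ be the set of $v\in L$ with

$$a_iv\le0\ \ (i\in I),\qquad a_iv\le\bar b_i(z)\ \ (i\notin I),\qquad-\sum_{i\in I}\gamma_i(\lambda)a_iv\le G(\xi).$$

It contains $0$ and $z-p(z)$. The set $p(z)+K(\xi)$ is the part of $P\cap(z+L)$ at least as good as $z$, so $z$ is its only integer point.

Take a subfamily whose $\lambda$'s are $\rho$-narrow, where $\rho\ge\sigma$, and split it by (P3). In each part, $\bar b_i(z)$ is an affine function of $n-j$ integer forms that vary by at most $2^{c\rho}$. By Lemma 5, we can split further so that the values of each $\bar b_i$ are $O(\rho)$-close. Call the resulting boundedly many parts *$\rho$-chains*. The inequalities defining $K$ show that, for a constant $c_1$ and any two members of a $\rho$-chain,

$$G(\xi)\le G(\tilde\xi)\ \Longrightarrow\ K(\xi)\subseteq2^{c_1\rho}K(\tilde\xi).\tag{8}$$

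*4. Choosing scales.* Let $W(\xi,\rho)$ be the span of the restrictions to $L$ of the integer forms that vary by at most $2^\rho$ on $K(\xi)$. Since $P$ is $h$-small, $\dim W(\xi,h)=j$.

The set $p(z)+K(\xi)$ misses a coset of $2(L\cap\mathbb Z^n)$ in $z+L$, and integer forms on $L\cap\mathbb Z^n$ extend to $\mathbb Z^n$. By flatness we may therefore assume $W(\xi,\sigma)\ne0$. We may also assume that $h/\sigma$ is a power of 2.

Let $\sigma_i$ be the least of $\sigma,2\sigma,4\sigma,\dots,h$ at which $\dim W(\xi,\cdot)\ge i$. Then $\sigma_1=\sigma$; put $\sigma_{j+1}=h$. Split the family into at most $\log^{j-1}(2h/\sigma)$ classes with the same sequence $\sigma_i$, and consider one class.

*5. Descending through the scales.* Call a subfamily *$i$-good* if its $z$'s are $O(\sigma_i)$-small and its $\lambda$'s are $\sigma_i$-narrow. The class is $(j+1)$-good. It suffices to split each $(i+1)$-good subfamily into

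$$O\bigl((\sigma_{i+1}/\sigma_i)\log^{e_{j-i}}(2h/\sigma)\bigr)\tag{9}$$

$i$-good parts. Indeed, the product of these numbers and the number of classes is the asserted bound.

If $\sigma_{i+1}\le4(c_1+1)\sigma_i$, use (N). Otherwise $W(\xi,\sigma_i)=W(\xi,\sigma_{i+1}/2)$, and this space has dimension $i$. Split the subfamily into boundedly many $\rho^*$-chains, where $\rho^*=\sigma_{i+1}/(2c_1+2)$. In such a chain, $G(\xi)\le G(\tilde\xi)$ and (8) give

$$W(\tilde\xi,\sigma_i)\subseteq W(\xi,\sigma_i+c_1\rho^*)\subseteq W(\xi,\sigma_{i+1}/2).$$

All members of the chain thus have the same space $W=W(\xi,\sigma_i)$. Let $\bar L\subset L$ be the rational subspace, of dimension $j-i$, on which $W$ vanishes.

Apply the induction hypothesis to this chain, with $\bar L$, $\sigma_i$ and $O(\sigma_{i+1})$ in place of $L$, $\sigma$ and $h$. Replace $P$ by its intersection with an $O(\sigma_{i+1})$-small parallelepiped containing the $z$'s. Conditions (P1) and (P2) hold. It remains to check (P3), and it is enough to do so on a $\rho$-chain within our chain, with $\rho\ge\sigma_i$.

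Let $u_1,\dots,u_{n-j}$ be the forms showing that its $z$'s are $c\rho$-small modulo $L$. Let $\tilde\xi$ be a member with the largest $G$. Choose $i$ integer forms $g$, restricting to a basis of $W$, that vary by at most $2^{\sigma_i}$ on $K(\tilde\xi)$. By (8), every member satisfies

$$|g(z-p(z))|\le2^{\sigma_i+c_1\rho}.$$

Write $g(p(z))=\alpha_0+\sum\alpha_lu_l(z)$. The integer form $g-\sum[\alpha_l]u_l$ then varies by $2^{O(\rho)}$ on the $z$'s. These $i$ forms and the $u_l$ are independent and vanish on $\bar L$. This proves (P3), and the induction hypothesis yields (9). ∎

**THEOREM 4.** *Fix $n$, and let $U\ge4$ and $m\ge1$. Every shadow of the integer points of $[0,U]^n$ satisfying $m$ linear inequalities has*

$$O\bigl(m^{[n/2]}\log U\,(\log\log U)^{2^{n-1}-1}\bigr)$$

*vertices. The same bound holds for the number of transition cycles in a terminating run on (1).*

*Proof.* Increase the right sides slightly, including those of the box, to obtain a simple polytope in $[-1,U+1]^n$ with the same integer points. It has $O(m^{[n/2]})$ vertices by the upper bound theorem.[10] Its barycentric subdivision has $n!$ simplices per vertex. Each vertex of the shadow is a vertex of the shadow of the integer points in one of these simplices, so it suffices to treat a simplex $P$.

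Let $f,g$ define the shadow. Each vertex is exposed by a form $\pm f+(\lambda-2)g$ or $\pm g+(\lambda-2)f$, with $1\le\lambda\le3$. Treat the four cases separately, and choose one $\lambda$ for each vertex. Perturb $w_0$ so that each chosen $\lambda$ has a unique integer maximizer; these maximizers are distinct.

Apply Lemma 6 with $L=\mathbb R^n$, $F=\{\lambda\}$, $\sigma=1$ and $h=\log(U+2)$. Condition (P3) is trivial. We obtain $O(h\log^{e_n}2h)$ parts, each containing boundedly many integer points. The last assertion follows from Theorem 1(c). ∎

Let $e(n)$ be the infimum of the exponents $e$ for which problems with $n$ variables and any fixed number of constraints have $O(\log U(\log\log U)^e)$ transition cycles. Padding with variables fixed at zero, Theorems 3 and 4 give

$$c\sqrt n\le e(n)\le2^{n-1}-1$$

for an absolute constant $c>0$ and all large $n$. We have not determined the true growth of $e(n)$, nor the least $n$ at which the order $\log U$ is exceeded.

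## A NUMERICAL EXAMPLE

THE PROBLEMS of Theorem 3 are too large to display, but Theorem 1 can be checked on the example of reference 8. It maximizes $4t_1+6t_2+3t_3$ in nonnegative integers subject to

$$t_1+2t_2\le5,\quad9t_1+2t_2-4t_3\le8,\quad-3t_1-2t_2+2t_3\le1,\quad-5t_1+4t_2+6t_3\le16.$$

There are thirteen feasible solutions, written below as strings $t_1t_2t_3$.

| $t$ | 000 | 010 | 101 | 011 | 020 | 102 | 111 | 021 | 112 | 203 | 122 | 213 | 305 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\sum t_j$ | 0 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 4 | 5 | 5 | 6 | 8 |
| $x_0$ | 0 | 6 | 7 | 9 | 12 | 10 | 13 | 15 | 16 | 17 | 22 | 23 | 27 |

With the reference equation $x_r=8-\sum t_j$, the upper boundary of the points $(\sum t_j,x_0)$ has vertices $(0,0)$, $(2,12)$, $(5,22)$ and $(8,27)$. Every terminating run therefore visits 000, 020, 122 and 305, whatever its source rows.

The reference equation obtained from the dual solution is instead $x_r=500-17x_0-23t_2$. All the nonzero solutions with $t_2=0$ now tie in the first component of the ratio in Theorem 1(a). The second component decides in favor of the least $t_1/x_0$, which selects 102. From there the same test selects 305. The successive objective values are 0, 10 and 27, in agreement with the tableaux printed in reference 8.
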